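\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Risk}{\textsc{Risk}}
\newcommand{\Loss}{\textsc{Loss}}
\newcommand{\tru}{\theta^\dagger}

\title{Monotonicity by Design:\\ Fully Monotone Linear Preference Learning at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Telling a preference learning algorithm that response $y$ is better than response $z$ can make $y$ less likely.
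Full pairwise monotonicity rules this out. It holds for tabular models, but has been considered unlikely for models that generalize.
We show that it is achievable for \emph{every} linear score model, provided that the learner chooses which two responses are compared.
Our protocol asks one binary comparison per prompt. Whatever the other labels are, changing a label in favor of $y$ can only raise the probability of $y$ and lower that of its opponent.
For i.i.d.\ prompts, bounded features and parameters, and Bradley-Terry labels, its mean squared error on the value gap between any two policies is $O(D/N)$, once the number $N$ of comparisons exceeds a polynomial in the dimension $D$.
This rate is minimax optimal even among adaptive, non-monotone algorithms.
For the unmodified Direct Preference Optimization (DPO) loss with linear scores, we characterize the sets of pairs on which it is globally monotone. Such sets always exist, and the best error they allow is $\Theta(D^2/N)$ in the worst case.
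For smooth nondegenerate nonlinear models, we prove a local guarantee given an accurate pilot estimate.
The results are statistical, and we do not claim polynomial running time.
\end{abstract}

\section{Introduction}

Language models are commonly aligned by asking annotators to compare two responses to a prompt.
An annotator who picks $y$ over $z$ may expect this answer to make $y$ more likely and $z$ less likely.
Direct Preference Optimization (DPO)~\cite{dpo} and its relatives give no such assurance, and the probability of the preferred response often drops~\cite{pal,razin}.
An honest answer can then work against the person who gave it.

Bareilles et al.~\cite{source} organized this phenomenon into a hierarchy of monotonicity properties.
At the bottom, the score gap between $y$ and $z$ moves in the right direction, which they prove locally for a broad family of models.
At the top is \emph{fully pairwise monotonicity}: $y$ gains on every other response, so its probability increases.
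They establish it when each response has its own parameter, and they doubt that it holds for realistic models, even locally.
The difficulty is one of dimension. One comparison must satisfy an inequality for every possible response, and only $D$ parameters are available.
This leaves the following question.

\begin{center}
\emph{Can a model with few parameters learn from few comparisons and be fully monotone?}
\end{center}

For linear scores the answer is yes, for all features and any number of responses, if the learner selects the compared pairs.
The reason is geometric.
A design that maximizes the determinant of the information matrix only compares responses that form a \emph{diameter} of the feature set, in a metric defined by the design itself.
Every response projects onto a diameter between its two endpoints, and this is exactly the system of inequalities that full monotonicity requires.
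Our contributions are as follows.

\begin{itemize}
\item For linear scores and quadratic losses, a locally determinant-maximizing choice of one pair per prompt makes the usual estimator fully monotone, for all labels (Theorem~\ref{th:quadratic}).
\item Our main result treats binary Bradley-Terry labels. Every linear model admits a fully monotone protocol with one comparison per prompt. For i.i.d.\ prompts, bounded features and parameters, and $N \gtrsim D^4\log^2 N$, its risk is $O(D/N)$ (Theorem~\ref{th:main}). No algorithm has a better worst-case rate (Proposition~\ref{prop:lower}).
\item For linear scores and the unmodified DPO loss, we give a necessary and sufficient condition on a set of pairs for global monotonicity (Theorem~\ref{th:characterization}). The condition can always be met, at a worst-case cost of exactly one factor $D$ in the rate (Theorem~\ref{th:price}).
\item For smooth nonlinear models with nondegenerate gradients, a design computed from an accurate pilot estimate makes DPO fully monotone near the true parameter, on all typical datasets (Theorem~\ref{th:nonlinear}).
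\end{itemize}

Section~\ref{sec:context} discusses earlier work and Section~\ref{sec:model} sets up the model.
Section~\ref{sec:main} contains the main result, Section~\ref{sec:dpo} studies the DPO loss, and Section~\ref{sec:conclusion} lists the limitations.
All sketched proofs are completed in the supplemental material.

\section{Context and Motivations}
\label{sec:context}

\paragraph{Monotonicity.}
With one free score per alternative, monotonicity is known for maximum likelihood in random utility models~\cite{noothigattu}, for Generalized Bradley-Terry (GBT) models~\cite{gbt,source}, and for DPO viewed as a voting rule~\cite{holliday}.
With shared parameters, the closest positive result is due to Fageot et al.~\cite{diffusion}.
They prove score monotonicity of linear GBT models on all datasets for \emph{good} embeddings, such as diffusion embeddings, and observe that random embeddings are rarely good when alternatives greatly outnumber dimensions.
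Their guarantee restricts the features and allows all pairs. Ours allows all features and selects the pairs, and it also covers probabilities and statistical rates.

\paragraph{Likelihood displacement.}
Existing remedies modify the loss~\cite{pal,pipano}, rescale gradients~\cite{yuan,chen}, or filter out pairs with similar embeddings~\cite{razin}.
Filtering is closest in spirit to our approach.
To our knowledge, none of these methods guarantees how the trained model responds to the change of a single label.

\paragraph{Optimal design.}
Determinant maximization~\cite{kw,fedorov} has been used to select comparisons for reward learning~\cite{mukherjee} and for DPO~\cite{kveton}; see also~\cite{han} on pair selection.
The goal there is accuracy. The link with monotonicity appears to be new.
Its classical ancestor is the fact that a basis of maximal volume represents every vector with coefficients in $[-1,1]$, which underlies Auerbach bases, Fekete points and barycentric spanners~\cite{ak}.
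We also borrow Jacobi's expression of least squares as an average of interpolants (see~\cite{bt}), Berkson's idea of regressing estimated logits~\cite{berkson}, and the estimation of functionals through variational formulas~\cite{nwj}.

\section{Model}
\label{sec:model}

We use the framework of~\cite{source}.
The sets $\cB$ of prompts and $\cA$ of responses are finite but arbitrarily large.
A parameter $\theta\in\R^D$ defines scores $s_{y|x}(\theta)$, differences $s_{yz|x}=s_{y|x}-s_{z|x}$, and a policy
\[
\pi_\theta(y|x)\propto \pi_{\rm ref}(y|x)\exp\big(s_{y|x}(\theta)/\beta\big),
\]
where $\beta>0$ and $\pi_{\rm ref}$ has full support.
A \emph{query} is a triple $q=(x,y,z)$ with $y\neq z$, and we write $s_q=s_{yz|x}$.
Its label is a number $c$, with larger values favoring $y$.
\emph{Bradley-Terry labels} with true parameter $\tru$ are independent given the queries, lie in $\{-1,1\}$, and equal $1$ with probability $\sigma(s_q(\tru))$, where $\sigma(t)=1/(1+e^{-t})$.

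Except in Section~\ref{sec:nonlinear}, scores are linear: $s_{y|x}(\theta)=\theta\cdot f(x,y)$ for an arbitrary feature map $f$.
This covers linear reward heads and log-linear policies. We set
\[
\Delta_q=f(x,y)-f(x,z),\qquad Z_x=\{\Delta_{(x,y,z)}: y\ne z\},\qquad \norm{u}_M^2=u^\top M u .
\]

\subsection{Defining full monotonicity}

\begin{definition}
A move from $\theta$ to $\theta'$ \emph{fully favors $y$ over $z$ under $x$} if the increments $\delta_w=s_{w|x}(\theta')-s_{w|x}(\theta)$ satisfy
\[
\delta_y\ge\delta_w\ge\delta_z\qquad\text{for all } w\in\cA .
\]
\end{definition}

This is the fully pairwise monotonicity of~\cite{source}, required for both the winner and the loser. As observed there, it controls probabilities, because
\[
\frac{\pi_{\theta'}(y|x)}{\pi_\theta(y|x)}=\Big(\sum_w\pi_\theta(w|x)\,e^{(\delta_w-\delta_y)/\beta}\Big)^{-1}\ge1,
\]
and likewise $\pi_{\theta'}(z|x)\le\pi_\theta(z|x)$. Both inequalities are strict if $\delta_y>\delta_z$.
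The DPO rewards $\beta\log(\pi_\theta/\pi_{\rm ref})$ and the mean-centered scores of $y$ and $z$ move in the same directions.

For linear scores, call $v\in\R^D$ \emph{extremal for $q=(x,y,z)$} if $v\cdot\Delta_q=\max_{\Delta\in Z_x}v\cdot\Delta$.
Equivalently, $y$ maximizes and $z$ minimizes $w\mapsto v\cdot f(x,w)$.
Extremal vectors form a closed convex cone, and a move fully favors $y$ over $z$ exactly when $\theta'-\theta$ is extremal.

\begin{definition}
A \emph{protocol} receives prompts $x_1,\dots,x_N$, selects queries $(x_i,y_i,z_i)$ before seeing any label, and maps the labels to a parameter $\hat\theta(c_1,\dots,c_N)\in\R^D$.
It is \emph{fully monotone} if, for all prompts, all labels and all $i$, increasing $c_i$ produces a move that fully favors $y_i$ over $z_i$ under $x_i$.
It is \emph{strictly} so if moreover $\delta_{y_i}>\delta_{z_i}$ whenever $Z_{x_i}\ne\{0\}$.
\end{definition}

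This property is global, and it makes no assumption on the annotators. Strictness prevents a protocol from being monotone by ignoring labels.

Selecting the pairs cannot be avoided.
If $f(x,y)$ is interior to the convex hull of $f(x,\cA)$, then $0$ is the only extremal vector for a query involving $y$ under $x$.
Every fully monotone algorithm with outputs in the model must ignore such a comparison.

\subsection{Measuring accuracy}

The following normalization is used only in the statistical statements.

\begin{assumption}
\label{ass:bounded}
We have $\norm{\Delta_q}\le1$ for every query, and $\norm{\tru}\le B$ for a known $B>0$.
\end{assumption}

We write $\kappa=1/\sigma'(B)=2+2\cosh B\ge 4+B^2$.
Let $P$ be a distribution of prompts. The value gap between two policies $\mu,\mu'$ is $a\cdot\tru$, where
\[
a=\E_{x\sim P}\,\E_{y\sim\mu(\cdot|x),\,z\sim\mu'(\cdot|x)}\,[f(x,y)-f(x,z)] .
\]
Let $Z_P$ be the set of these vectors, over all pairs of policies, inside or outside the model. We define
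\[
\Risk=\max_{a\in Z_P}\E\big[(a\cdot\hat\theta-a\cdot\tru)^2\big].
\]
With a single prompt, this is the largest mean squared error of a score difference, including all the pairs that were never compared.

\section{Full Monotonicity at the Optimal Rate}
\label{sec:main}

\subsection{Stable designs compare diameters}

Let $Z_1,\dots,Z_n\subset\R^D$ be finite nonempty sets and let $H_0\succ0$. To a choice of $\Delta_i\in Z_i$ we associate
\[
H=H_0+\sum_{i=1}^n\Delta_i\Delta_i^\top,\qquad H_{-i}=H-\Delta_i\Delta_i^\top,\qquad \lambda_i=\norm{\Delta_i}^2_{H^{-1}} .
\]
The choice is \emph{stable} if no replacement of a single $\Delta_i$ by another element of $Z_i$ increases $\det H$.
A global maximizer is stable. Making improving replacements, as in Fedorov's exchange algorithm~\cite{fedorov}, also reaches a stable choice in finitely many steps.

\begin{lemma}
\label{lem:stable}
For a stable choice and every $i$:
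\begin{itemize}
\item[(a)] $\Delta_i$ is the unique maximizer of $\Delta\mapsto\Delta\cdot H^{-1}\Delta_i$ over $Z_i$;
\item[(b)] $\norm{\Delta}_{H^{-1}}^2\le\norm{\Delta_i}^2_{H_{-i}^{-1}}=\lambda_i/(1-\lambda_i)$ for all $\Delta\in Z_i$.
\end{itemize}
Moreover, $\sum_i\lambda_i\le D$.
\end{lemma}

\begin{proof}
Put $A=H_{-i}^{-1}$. Since $\det(H_{-i}+\Delta\Delta^\top)=(1+\norm{\Delta}_A^2)\det H_{-i}$, stability gives $\norm{\Delta}_A\le\norm{\Delta_i}_A$ on $Z_i$. Hence
\begin{equation}
\label{eq:diameter}
2(\Delta_i-\Delta)^\top A\Delta_i=\norm{\Delta_i}_A^2-\norm{\Delta}_A^2+\norm{\Delta_i-\Delta}_A^2\ \ge\ \norm{\Delta_i-\Delta}_A^2 .
\end{equation}
By the Sherman-Morrison formula, $H^{-1}\Delta_i=A\Delta_i/(1+\norm{\Delta_i}_A^2)$.
This proves (a) and the identity in (b). The inequality in (b) follows from $H^{-1}\preceq A$.
Finally, $\sum_i\lambda_i=\operatorname{tr}\big(H^{-1}(H-H_0)\big)\le D$.
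\end{proof}

\subsection{Quadratic losses}

The Gaussian GBT model~\cite{gbt} and, up to scaling, the IPO loss~\cite{ipo} with a quadratic regularizer both minimize
\begin{equation}
\label{eq:quadratic}
\tfrac12\theta^\top H_0\theta+\tfrac12\sum_{i=1}^N(\theta\cdot\Delta_i-c_i)^2 .
\end{equation}

\begin{theorem}
\label{th:quadratic}
For any linear model and any $H_0\succ0$, the protocol that makes a stable choice $\Delta_i\in Z_{x_i}$ and minimizes~\eqref{eq:quadratic} is strictly fully monotone.

Suppose further that Assumption~\ref{ass:bounded} holds, that $H_0=I$, and that the choice maximizes $\det H$.
If the prompts are i.i.d.\ with law $P$, and the labels are conditionally independent with means $\tru\cdot\Delta_i$ and variances at most $v$, then
\[
\Risk\le 2\max(v,B^2)\,\frac{D}{N+1}.
\]
\end{theorem}

\begin{proof}
The minimizer is $\hat\theta=\sum_ic_iH^{-1}\Delta_i$.
Increasing $c_i$ moves it along $H^{-1}\Delta_i$, which is extremal for the $i$-th query by Lemma~\ref{lem:stable}(a).
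A linear function with a unique maximizer on a symmetric set other than $\{0\}$ has a positive maximum, which gives strictness.
The risk bound is proved in Appendix~\ref{app:quadratic}.
\end{proof}

\subsection{One Bradley-Terry label per prompt}

Theorem~\ref{th:quadratic} does not settle the Bradley-Terry case.
Least squares on binary labels is biased. The Hessian of the logistic loss depends on $\hat\theta$, so the labels change the metric in which the pairs should be diameters.
And a single label per prompt does not let us invert the sigmoid query by query.

We therefore group the prompts into blocks, and treat each block as one large prompt.
What is then needed is an estimate of the average score difference in a block that increases with every label and has negligible bias.

Fix $\Delta_1,\dots,\Delta_m$ and encode labels as $\omega_i=(1+c_i)/2$. For $\omega\in[0,1]^m$, define
\begin{equation}
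\label{eq:F}
G(\omega)=\min_{\norm{\vartheta}\le B}\ \frac1m\sum_{i=1}^m\Big[\log\sigma(\vartheta\cdot\Delta_i)+\frac{\omega_i}{\sigma(\vartheta\cdot\Delta_i)}\Big],
\qquad F(\omega)=G(\omega)-G(\mathbf 1-\omega).
\end{equation}
The definition comes from the identities $\sigma^{-1}(p)=\log p-\log(1-p)$ and $1+\log p=\min_{t>0}(\log t+p/t)$.
We keep the \emph{value} of each minimization and discard the minimizer. The minimizer may react erratically to a label, but the value is a minimum of increasing functions.

\begin{lemma}
\label{lem:F}
The function $F$ is strictly increasing in every coordinate.
Under Assumption~\ref{ass:bounded} and for Bradley-Terry labels,
\[
F(\omega)=\tru\cdot\frac1m\sum_{i=1}^m\Delta_i+\xi+r,
\]
where $\E\xi=0$, $\ \E\xi^2\le\kappa/m$, and $(\E r^2)^{1/2}\le\kappa^3D\log(6+2Bm)/m$.
\end{lemma}

\begin{proof}[Proof sketch]
Evaluating the two objectives at $\tru$ and $-\tru$ gives the first two terms.
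The curvature of the objectives limits the gain from minimizing to order $D\log(m)/m$.
See Appendix~\ref{app:F}.
\end{proof}

\paragraph{The block protocol.}
We take $N=2Dm$ for an integer $m\ge1$, which requires setting aside fewer than $2D$ prompts.
\begin{enumerate}
\item Split the indices into $2D$ consecutive blocks $I_b$ of size $m$, and let
\[
\bar Z_b=\Big\{\frac1m\sum_{i\in I_b}\Delta_i:\ \Delta_i\in Z_{x_i}\Big\}.
\]
\item Make a stable choice $\bar\Delta_b\in\bar Z_b$ for $H_0=I/m$, with matrix $H=I/m+\sum_b\bar\Delta_b\bar\Delta_b^\top$.
\item Write $\bar\Delta_b=\frac1m\sum_{i\in I_b}\Delta_i$, and ask one query with vector $\Delta_i$ on each prompt $x_i$.
\item Compute the value $F_b$ of~\eqref{eq:F} on each block, and return $\hat\theta=H^{-1}\sum_bF_b\bar\Delta_b$.
\end{enumerate}

\begin{theorem}[Main result]
\label{th:main}
For every linear model, the block protocol is strictly fully monotone.
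If Assumption~\ref{ass:bounded} holds, the prompts are i.i.d.\ with any law $P$, the labels are Bradley-Terry, and $N\ge36\,\kappa^5D^4\log^2N$, then
\[
\Risk\le180\,\kappa\,\frac DN .
\]
\end{theorem}

\begin{proof}[Proof sketch]
A sum maximizes a linear function over $\bar Z_b$ only if each of its terms is a maximizer.
The single vector $H^{-1}\bar\Delta_b$ is therefore extremal for all the queries of block $b$, and Lemma~\ref{lem:F} gives monotonicity.
For accuracy, some block has $\lambda_b\le1/2$. By concentration, this block controls $\norm{a}_{H^{-1}}$ on all of $Z_P$.
See Appendix~\ref{app:main}.
\end{proof}

The protocol does not know $P$. The bound involves neither the number of prompts or responses nor any coverage or eigenvalue condition.
Added comparisons are handled as well: if a selected query receives several labels, let $\omega_i$ be the fraction won by $y_i$. One more win for $y_i$ then fully favors $y_i$ over $z_i$.

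A standard argument shows that, for fixed $B$, the rate cannot be improved by giving up monotonicity. This holds for every feature set on a single prompt.

\begin{proposition}
\label{prop:lower}
Consider any single-prompt model whose vectors $\Delta_q$ span $\R^D$.
There is $N_0$, depending on the model and on $B$, such that every algorithm using $N$ adaptively chosen Bradley-Terry comparisons has $\sup_{\norm{\tru}\le B}\Risk\ge4D/(N+N_0)$.
\end{proposition}

\begin{proof}
This follows from the van Trees inequality. See Appendix~\ref{app:lower}.
\end{proof}

\section{Monotonicity of the Unmodified DPO Loss}
\label{sec:dpo}

We now keep the DPO loss and ask what the choice of queries alone can achieve.
In this section the learner fixes a set $S$ of queries, including their prompts, and may ask each of them many times.
If $q$ has received $n_q^+$ labels $+1$ and $n_q^-$ labels $-1$, the loss is
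\begin{equation}
\label{eq:dpo}
\Loss(\theta)=\cR(\theta)-\sum_{q\in S}\Big[n_q^+\log\sigma(s_q(\theta))+n_q^-\log\sigma(-s_q(\theta))\Big].
\end{equation}

\subsection{A characterization of globally monotone designs}

Assume that the scores are linear and that $(\Delta_q)_{q\in S}$ spans $\R^D$.
A dataset is \emph{two-sided} if all the counts $n_q^\pm$ are positive. One dummy label of each sign per query makes any dataset two-sided.
For such datasets and convex $\cR\ge0$, the loss is coercive and strictly convex, so it has a unique minimizer.

A \emph{basis} is a subset $T\subseteq S$ of $D$ queries with independent vectors.
Its dual vectors $h_{q,T}$ are defined by $h_{q,T}\cdot\Delta_p=\mathbf 1_{p=q}$ for $p,q\in T$.

\begin{definition}
The set $S$ is \emph{totally extremal} if $h_{q,T}$ is extremal for $q$, for every basis $T\subseteq S$ and every $q\in T$.
\end{definition}

\begin{theorem}
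\label{th:characterization}
For linear scores and a spanning set $S$, the following are equivalent.
\begin{itemize}
\item[(a)] $S$ is totally extremal.
\item[(b)] For $\cR=0$ and every two-sided dataset on $S$, adding a comparison on a query of $S$ fully favors its winner over its loser.
\item[(c)] There is a convex $C^2$ regularizer $\cR\ge0$ such that, for every two-sided dataset on $S$, adding a comparison on a query of $S$ never lowers the probability of its winner.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
The influence of a win on $q$ is a nonnegative combination of the vectors $h_{q,T}$.
Conversely, suitable counts isolate any one basis and concentrate the policy on the responses that maximize $h_{q,T}\cdot f$.
See Appendix~\ref{app:characterization}.
\end{proof}

Flipping a label amounts to adding one comparison and removing the opposite one, so (b) also covers flips between two-sided datasets.

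The theorem explains why tabular models are monotone.
With one score per response, modulo constants, the bases are spanning trees.
The dual vector of an edge is the indicator of one side of the cut obtained by deleting it, and this indicator is extremal.
So the set of \emph{all} pairs is totally extremal, in agreement with~\cite[Proposition~4]{source} and~\cite{holliday}.

\subsection{The statistical cost of keeping the loss}

\begin{theorem}
\label{th:price}
Let the scores be linear and the labels be Bradley-Terry.
\begin{itemize}
\item[(a)] Every model whose vectors $\Delta_q$ span $\R^D$ has a totally extremal set of $D$ queries with the following property. Ask each query $N/D$ times, add one dummy label of each sign, and minimize~\eqref{eq:dpo} with $\cR=0$. Under Assumption~\ref{ass:bounded},
\[
\limsup_{N\to\infty}N\cdot\Risk\le\kappa D^2 .
\]
\item[(b)] For every $D$, there is a single-prompt model with $2D+2$ responses and $\norm{\Delta_q}\le1$ with the following property. For every totally extremal set $S$ and every $N\ge20D^2/B^2$, every algorithm using $N$ comparisons on $S$ has
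\[
\sup_{\norm{\tru}\le B}\Risk\ge\frac{D^2}{8N}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), take a basis of maximal volume.
For (b), take features $\pm v_0,\dots,\pm v_D$ whose only linear relation has rationally independent coefficients.
Total extremality forces integer relations among the queries, and this implies that some $\pm v_k$ is never compared.
Its score then accumulates the errors of all the others.
See Appendix~\ref{app:price}.
\end{proof}

Thus the DPO loss, global monotonicity in the sense of Theorem~\ref{th:characterization}, and the rate $D/N$ are incompatible in general. Theorem~\ref{th:main} obtains monotonicity and the optimal rate by changing the estimator.

\subsection{Local full monotonicity for nonlinear models}
\label{sec:nonlinear}

If monotonicity is only required on typical datasets, then the factor $D$ disappears, and linearity is no longer needed.

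\begin{assumption}
\label{ass:smooth}
The scores are $C^2$ near $\tru$. For every query, $|s_q(\tru)|<B$ and $\nabla s_q(\tru)\neq0$. These gradients span $\R^D$.
\end{assumption}

We use the Kiefer-Wolfowitz theorem~\cite{kw}.
If a finite family $(g_q)$ spans $\R^D$, there is a probability vector $(w_q)$, supported on at most $D(D+1)/2$ indices, such that $M=\sum_qw_qg_qg_q^\top$ is invertible and
\begin{equation}
\label{eq:kw}
\norm{g_q}^2_{M^{-1}}\le D\ \text{ for all } q,\qquad\text{with equality when } w_q>0 .
\end{equation}

Fix a pilot estimate $\theta^\circ$ and an integer $n$. Any labels used to obtain $\theta^\circ$ are kept out of the training set.
Take the weights~\eqref{eq:kw} for $g_q=\nabla s_q(\theta^\circ)$, and let $S$ be their support. Ask each $q\in S$ exactly
\[
n_q=\big\lceil n\,w_q/\sigma'(s_q(\theta^\circ))\big\rceil
\]
times. A dataset on $S$ is \emph{$\varepsilon$-typical} if $|n_q^\pm-n_q\,\sigma(\pm s_q(\tru))|\le\varepsilon n$ for all $q\in S$ and both signs.

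\begin{theorem}
\label{th:nonlinear}
Under Assumption~\ref{ass:smooth}, there are a closed ball $\cU$ centered at $\tru$ and constants $\varepsilon,\gamma,n_0>0$, depending on the model, $B$ and $\tru$, such that the following hold for all $\theta^\circ\in\cU$ and $n\ge n_0$.
\begin{itemize}
\item[(a)] The design uses at most $\kappa n+D^2$ comparisons. Bradley-Terry labels are $\varepsilon/2$-typical with probability at least $1-2D^2e^{-\gamma n}$.
\item[(b)] On every $\varepsilon$-typical dataset, the loss~\eqref{eq:dpo} with $\cR=0$ has a unique minimizer $\hat\theta$ in $\cU$. It is interior, the Hessian $H$ at $\hat\theta$ is positive definite, and $\norm{\nabla s_q(\hat\theta)}^2_{H^{-1}}\le2D/n$ for every query $q$, in $S$ or not.
\item[(c)] If two $\varepsilon$-typical datasets differ only by additions or flips in favor of one response of one query of $S$, then the move between their minimizers fully favors that response over its opponent.
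\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
The Hessian is close to $nM$, and inequality~\eqref{eq:diameter} has a positive margin that survives perturbation. See Appendix~\ref{app:nonlinear}.
\end{proof}

The quantity bounded in (b) is the usual variance estimate for a score difference.
By (a), with high probability, monotonicity persists through any sequence of up to $\varepsilon n/2$ label changes.

\section{Conclusion}
\label{sec:conclusion}

The strongest monotonicity property of Bareilles et al.\ is compatible with generalization in every linear model, and at the optimal rate.
It suffices to choose the compared pairs well, and the classical criterion for informative pairs already does so.
For the DPO loss itself, we identified the globally monotone designs and their worst-case cost.

\paragraph{Limitations.}
The guarantees concern the selected queries. They do not apply to arbitrary existing datasets or to intermediate gradient steps.
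If pairs are selected from a pool of candidates, monotonicity holds for the policy conditioned on that pool.
We give no polynomial bound on the time needed to find a stable design or to evaluate~\eqref{eq:F}.
The upper and lower rates differ by a factor of order $\kappa$, and we have not optimized the sample size threshold in Theorem~\ref{th:main}.
For nonlinear models the result is only local and its constants are not explicit. Global monotonicity for such models remains open.

\newpage
\appendix
\begin{center}{\Large\bf Supplemental material}\end{center}

\section{Proof of the risk bound for quadratic losses}
\label{app:quadratic}

\begin{proof}[End of the proof of Theorem~\ref{th:quadratic}]
Fix $a\in Z_P$, condition on the prompts, and put $u=H^{-1}a$. Then
\[
a\cdot(\hat\theta-\tru)=\sum_i(u\cdot\Delta_i)(c_i-\tru\cdot\Delta_i)-u\cdot\tru .
\]
The conditional second moment is at most $v\sum_i(u\cdot\Delta_i)^2+B^2\norm u^2\le\max(v,B^2)\norm a^2_{H^{-1}}$.

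Draw a fresh prompt $x_{N+1}$ and set $t=\max_{\Delta\in Z_{x_{N+1}}}\norm\Delta^2_{H^{-1}}\in[0,1]$.
By Jensen's inequality, $\E\norm a^2_{H^{-1}}\le\E t$.
Let $V_N$ be the expected maximal value of $\log\det H$ for $N$ prompts.
Extending the maximizing design by the best query on $x_{N+1}$ gives
\[
V_{N+1}\ge V_N+\E\log(1+t)\ge V_N+(\log2)\,\E t .
\]
Now take a maximizing design for $N+1$ prompts.
Since $H_{-i}\succeq I$, Lemma~\ref{lem:stable}(b) gives $\lambda_i\le1/2$.
Deleting prompt $i$ changes the log-determinant by $\log(1-\lambda_i)\ge-(2\log2)\lambda_i$, and leaves a feasible design for $N$ i.i.d.\ prompts.
Averaging over $i$ gives $V_N\ge V_{N+1}-(2\log2)D/(N+1)$.
Therefore $\E t\le2D/(N+1)$.
\end{proof}

\section{Proof that the block statistic is monotone and accurate}
\label{app:F}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
For each $\vartheta$, the objective in~\eqref{eq:F} is affine in $\omega$ with all slopes at least $1/m$.
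Raising one coordinate by $\delta$ thus raises $G$ by at least $\delta/m$, and $F$ by at least $2\delta/m$.

Write $J(\vartheta,\omega)$ for the objective and $p_i=\sigma(\tru\cdot\Delta_i)$. A direct computation gives
\[
J(\tru,\omega)-J(-\tru,\mathbf1-\omega)=\tru\cdot\frac1m\sum_i\Delta_i+\xi,
\qquad \xi=\frac1m\sum_i\frac{\omega_i-p_i}{p_i(1-p_i)} .
\]
The variable $\xi$ is centered, and $\E\xi^2\le\kappa/m$ because $p_i(1-p_i)\ge1/\kappa$.
The remainder is $r=r_--r_+$, where
\[
r_+=J(\tru,\omega)-G(\omega)\ge0,\qquad r_-=J(-\tru,\mathbf1-\omega)-G(\mathbf1-\omega)\ge0 .
\]
The vector $\mathbf1-\omega$ encodes Bradley-Terry labels with parameter $-\tru$, so it suffices to bound $r_+$.

We have $mr_+=\max_{\norm\vartheta\le B}W(\vartheta)$, where $W(\vartheta)=m\big(J(\tru,\omega)-J(\vartheta,\omega)\big)$.
Fix $\vartheta$ and put $t_i=p_i/\sigma(\vartheta\cdot\Delta_i)$. All the sigmoids involved are at least $1/\kappa$, so $t_i\le\kappa$. Moreover,
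\[
W(\vartheta)=\sum_i\Big[-(t_i-1-\log t_i)+\frac{(\omega_i-p_i)(1-t_i)}{p_i}\Big].
\]
For $0<t\le\kappa$,
\[
t-1-\log t=\int_1^t\frac{u-1}{u}\,du\ge\frac{(t-1)^2}{2\max(1,t)}\ge\frac{(t-1)^2}{2\kappa}.
\]
The $i$-th random term is centered, and its range has length at most $\kappa|1-t_i|$. With $\eta=4/\kappa^3$, Hoeffding's lemma gives
\[
\E e^{\eta W(\vartheta)}\le\exp\Big(\Big(\frac{\eta^2\kappa^2}8-\frac\eta{2\kappa}\Big)\sum_i(t_i-1)^2\Big)=1 .
\]

On $[-B,B]$, the derivative of $s\mapsto\log\sigma(s)+\omega_i/\sigma(s)$ is $(1-\sigma(s))(1-\omega_i/\sigma(s))$, which is at most $\kappa$ in absolute value. So $W$ is $m\kappa$-Lipschitz on the ball of radius $B$.
This ball contains a $(1/m)$-net with at most $(1+2Bm)^D$ points. By Markov's inequality and a union bound, for every $u\ge0$,
\[
\mathbb P\Big[mr_+>\kappa+\frac{\kappa^3}4\big(D\log(1+2Bm)+u\big)\Big]\le e^{-u}.
\]
A standard exponential variable has $L^2$ norm $\sqrt2$. Using $\kappa\ge4$ and $\frac14+\sqrt2<\log6$, we get
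\[
m\,(\E r_+^2)^{1/2}\le\frac{\kappa^3}4\Big(\frac14+\sqrt2+D\log(1+2Bm)\Big)\le\frac{\kappa^3}2D\log(6+2Bm).
\]
Adding the same bound for $r_-$ concludes the proof.
\end{proof}

\section{Proof of the main result}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Monotonicity.}
Let $i\in I_b$ and $u_b=H^{-1}\bar\Delta_b$.
Increasing $c_i$ strictly increases $F_b$ and affects nothing else, so $\hat\theta$ moves by a positive multiple of $u_b$.
For $\Delta\in Z_{x_i}\setminus\{\Delta_i\}$, the vector $\bar\Delta_b+(\Delta-\Delta_i)/m$ belongs to $\bar Z_b\setminus\{\bar\Delta_b\}$.
Lemma~\ref{lem:stable}(a) then gives $u_b\cdot\Delta<u_b\cdot\Delta_i$.
Hence $u_b$ is extremal for the $i$-th query, and strictness follows as in Theorem~\ref{th:quadratic}.

\emph{Sample size.}
The hypothesis reads $m\ge18\kappa^5D^3\log^2N$.
As $\kappa\ge4+B^2$ and $N\ge2$, it implies $N\ge\max(B,10^4)$.
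Thus $6+2Bm\le N^3$ and $1+10\sqrt m\le N$, while $\sqrt m/5\ge27D\log N$. It follows that
\begin{equation}
\label{eq:size}
2\kappa^5D^3\log^2(6+2Bm)\le m,
\qquad
2D\,(1+10\sqrt m)^D\,e^{-\sqrt m/5}\le\frac1m .
\end{equation}

\emph{Error given the prompts.}
Fix $a\in Z_P$, and put
\[
u=H^{-1}a,\qquad Q=a\cdot u=\norm u_H^2=\frac{\norm u^2}m+\sum_b(u\cdot\bar\Delta_b)^2 .
\]
Conditionally on the prompts, Lemma~\ref{lem:F} gives $F_b=\tru\cdot\bar\Delta_b+\xi_b+r_b$. Hence
\[
a\cdot(\hat\theta-\tru)=\sum_b(u\cdot\bar\Delta_b)\,\xi_b+\sum_b(u\cdot\bar\Delta_b)\,r_b-\frac{u\cdot\tru}m .
\]
Each of the three terms has conditional second moment at most $Q\kappa/m$.
For the first, the $\xi_b$ are independent and centered.
For the second, the Cauchy-Schwarz inequality gives the bound $Q\sum_b\E r_b^2$, and the first part of~\eqref{eq:size} applies.
The square of the third is at most $QB^2/m$. Therefore
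\begin{equation}
\label{eq:mse}
\E\big[(a\cdot(\hat\theta-\tru))^2\big]\le\frac{9\kappa}m\,\E Q .
\end{equation}

\emph{Bounding $Q$.}
For $v\in\R^D$, define
\[
\phi_x(v)=\max_{\Delta\in Z_x}v\cdot\Delta,\qquad
\phi(v)=\E_{x\sim P}\,\phi_x(v),\qquad
\bar\phi_b(v)=\frac1m\sum_{i\in I_b}\phi_{x_i}(v)=\max_{\Delta\in\bar Z_b}v\cdot\Delta .
\]
These functions are nonnegative, positively homogeneous and $1$-Lipschitz.
Let $v$ be a unit vector. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E e^{-\phi_x(v)}\le e^{-\phi(v)/2}$. Markov's inequality yields
\[
\mathbb P\big[\bar\phi_b(v)\le\phi(v)/2-\epsilon\big]\le e^{-m\epsilon}.
\]
Take $\epsilon=1/(5\sqrt m)$, and an $\epsilon$-net of the unit sphere with at most $(1+10\sqrt m)^D$ points.
By the second part of~\eqref{eq:size}, with probability at least $1-1/m$, we have $\bar\phi_b\ge\phi/2-\epsilon$ on the net for every block.
On this event, $\bar\phi_b\ge\phi/2-5\epsilon/2$ on the whole sphere, so that
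\[
\phi(v)\le2\bar\phi_b(v)+\norm v/\sqrt m\qquad\text{for all } v\in\R^D \text{ and all } b .
\]
There are $2D$ blocks and $\sum_b\lambda_b\le D$, so some block has $\lambda_b\le1/2$.
For this block, Lemma~\ref{lem:stable}(b) gives $\norm\Delta_{H^{-1}}\le1$ on $\bar Z_b$, and hence $\bar\phi_b(v)\le\norm v_H$.
We also have $\norm v/\sqrt m\le\norm v_H$.
Since $a\in Z_P$,
\[
Q=a\cdot u\le\phi(u)\le3\norm u_H=3\sqrt Q ,
\]
which gives $Q\le9$.
Outside the event, $Q\le m\norm a^2\le m$. Thus $\E Q\le10$, and~\eqref{eq:mse} gives $\Risk\le90\kappa/m=180\kappa D/N$.
\end{proof}

\section{Proof of the general lower bound}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $(w_q)$ and $M$ as in~\eqref{eq:kw} for the vectors $\Delta_q$, and change coordinates to $\zeta=M^{1/2}\theta$. Then
\[
\Risk\ge\sum_qw_q\,\E\big[(\Delta_q\cdot(\hat\theta-\tru))^2\big]=\E\norm{\hat\zeta-\zeta^\dagger}^2 .
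\]
For any adaptive choice of queries $q_1,\dots,q_N$, the gradient of the log-likelihood is a sum of martingale differences. The Fisher information $\mathcal I$ for $\zeta$ therefore satisfies
\[
\operatorname{tr}\mathcal I=\E\sum_{i=1}^N\sigma'(s_{q_i})\norm{\Delta_{q_i}}^2_{M^{-1}}\le ND/4 .
\]
Put independent squared-cosine priors on the coordinates of $\zeta$, on a cube small enough that $\norm\theta\le B$. Let $J_0<\infty$ be the Fisher information of each of these priors.
The van Trees inequality~\cite{gl} states that $\E(\hat\zeta_k-\zeta_k)^2\ge1/(\E\,\mathcal I_{kk}+J_0)$, where expectations include the prior.
Summing over $k$ and using the Cauchy-Schwarz inequality bounds the average risk from below by $D^2/(ND/4+DJ_0)=4D/(N+4J_0)$.
\end{proof}

\section{Proof of the characterization of monotone DPO designs}
\label{app:characterization}

\begin{proof}[Proof of Theorem~\ref{th:characterization}]
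Allow positive real counts $\mathbf n=(n_q^\pm)$, and let $\theta(\mathbf n)$ be the minimizer for $\cR=0$.
As in~\cite{source}, the implicit function theorem shows that it is smooth, with
\begin{equation}
\label{eq:influence}
\frac{\partial\theta}{\partial n_q^\pm}=\pm\,\sigma(\mp s_q)\,H^{-1}\Delta_q,
\qquad H=\sum_{p\in S}w_p\Delta_p\Delta_p^\top,\qquad w_p=(n_p^++n_p^-)\,\sigma'(s_p)>0 .
\end{equation}

\emph{(a) implies (b).}
For a basis $T$, let $\rho_T=\det\big((\Delta_p)_{p\in T}\big)^2\prod_{p\in T}w_p>0$.
For $v\in\R^D$, we expand $\det(H+w_q\Delta_qv^\top)$ by the matrix determinant lemma and by the Cauchy-Binet formula. This gives
\[
\det H\,\big(1+w_q\,v\cdot H^{-1}\Delta_q\big)=\sum_T\rho_T\big(1+\mathbf 1_{q\in T}\,v\cdot h_{q,T}\big).
\]
Comparing the terms that are linear in $v$ yields Jacobi's identity
\[
H^{-1}\Delta_q=\frac1{w_q\det H}\sum_{T\ni q}\rho_T\,h_{q,T}.
\]
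Under (a), this vector is extremal for $q$ whatever the weights.
We integrate~\eqref{eq:influence} while one count increases by $1$. Since extremal vectors form a closed convex cone, (b) follows.

\emph{(b) implies (c).} Take $\cR=0$.

\emph{(c) implies (a).}
Let $\theta(\mathbf n,\tau)$ be the minimizer with regularizer $\tau\cR$, for $\tau\ge0$. By the implicit function theorem, it extends to a $C^1$ function near each point $(\mathbf n,0)$.
Let $\mathbf n$ be rational, and let $k\to\infty$ along integers such that $k\mathbf n$ is integral.
Adding one comparison to the dataset $k\mathbf n$ moves the minimizer from $\theta(\mathbf n,1/k)$ to $\theta(\mathbf n+e/k,1/k)$, where $e$ is a coordinate vector.
By (c), the log-probability of the winner does not decrease. Multiplying its increment by $k$ and taking the limit shows that its derivative in direction $e$ at $(\mathbf n,0)$ is nonnegative.

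Write $\bar f_\theta=\sum_{y'}\pi_\theta(y'|x)f(x,y')$, so that $\nabla\log\pi_\theta(y|x)=(f(x,y)-\bar f_\theta)/\beta$.
Applying the above to both possible winners of $q=(x,y,z)$ and using~\eqref{eq:influence}, we obtain
\begin{equation}
\label{eq:sandwich}
f(x,y)\cdot H^{-1}\Delta_q\ \ge\ \bar f_\theta\cdot H^{-1}\Delta_q\ \ge\ f(x,z)\cdot H^{-1}\Delta_q
\end{equation}
at $\theta=\theta(\mathbf n)$. By continuity, this holds for all positive real $\mathbf n$.

Any parameter $\theta$ and any positive weights $(w_p)$ occur together, for the counts $n_p^\pm=w_p\,\sigma(\pm s_p(\theta))/\sigma'(s_p(\theta))$.
Fix a basis $T\ni q$, set $w_p=1$ on $T$, and let $w_p\to0$ outside $T$. Then $H^{-1}\Delta_q\to h_{q,T}$.
So~\eqref{eq:sandwich} holds with $h_{q,T}$ in place of $H^{-1}\Delta_q$, for every $\theta$.
Finally take $\theta=t\,h_{q,T}$.
The middle term tends to $\max_{y'}h_{q,T}\cdot f(x,y')$ as $t\to+\infty$, and to the minimum as $t\to-\infty$.
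Hence $h_{q,T}$ is extremal for $q$.
\end{proof}

\section{Proof of the cost of keeping the DPO loss}
\label{app:price}

\begin{proof}[Proof of Theorem~\ref{th:price}(a)]
Among all sets of $D$ queries, let $T$ maximize $|\det((\Delta_q)_{q\in T})|$.
By Cramer's rule, $|h_{q,T}\cdot\Delta_p|\le1=h_{q,T}\cdot\Delta_q$ for every $q\in T$ and every query $p$.
So $T$ is totally extremal, and every $a\in Z_P$ can be written $\sum_{q\in T}a_q\Delta_q$ with $|a_q|\le1$.

Let $n=N/D$, and let $k_q$ be the number of genuine labels $+1$ on $q$.
The loss separates in the coordinates $s_q$, so the errors
\[
e_q=s_q(\hat\theta)-s_q(\tru)=\log\frac{k_q+1}{n-k_q+1}-s_q(\tru)
\]
are independent. By the delta method, $\sqrt n\,e_q$ converges in law to a centered Gaussian with variance $1/\sigma'(s_q(\tru))\le\kappa$.

Its first two moments converge as well, because its fourth moment is bounded.
Indeed, let $p_q=\sigma(s_q(\tru))$. When $k_q/n$ is within $1/(2\kappa)$ of $p_q$, we have $|e_q|=O(|k_q/n-p_q|+1/n)$. The complementary event is exponentially unlikely, and $|e_q|\le B+\log(n+1)$ always.
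Hence $\limsup N\max_{a\in Z_P}\E(\sum_qa_qe_q)^2\le D\cdot D\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}(b)]
Choose $\alpha_0,\dots,\alpha_D\in(1,2)$ linearly independent over $\mathbb Q$, and identify $\R^D$ isometrically with $\{t\in\R^{D+1}:\alpha\cdot t=0\}$.
The responses are the pairs $(k,\pm)$ for $0\le k\le D$, with scores $\pm t_k/2$.
Each query has $s_q(t)=b_q\cdot t/2$ for an integer vector $b_q$ with $\norm{b_q}_1=2$.
No nonzero integer vector is a multiple of $\alpha$, so $0<\norm{\Delta_q}\le1$.
Let $S$ be totally extremal, and fix a basis $T\subseteq S$.

\emph{Step 1: coordinates in $T$ are integers.}
Let $p\in S\setminus T$ and $q\in T$, and suppose that $\gamma=h_{q,T}\cdot\Delta_p$ is nonzero.
There is only one prompt, so extremality gives $|\gamma|\le1$.
Replacing $q$ by $p$ gives another basis, in which the dual vector of $p$ is $h_{q,T}/\gamma$. Its value on $\Delta_q$ is $1/\gamma$, so $|1/\gamma|\le1$ too.
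Thus every $\Delta_p$ with $p\in S$ equals $\sum_{q\in T}\gamma_q\Delta_q$ with $\gamma_q\in\{-1,0,1\}$.

The integer vector $b_p-\sum_q\gamma_qb_q$ is then a multiple of $\alpha$, so it is zero.
The vectors $(b_p)_{p\in S}$ therefore span a rational hyperplane of $\R^{D+1}$. Let $\nu\neq0$ be an integer vector normal to it, and fix $k$ with $\nu_k\ne0$.

\emph{Step 2: no query of $S$ involves $(k,+)$ or $(k,-)$.}
Suppose that $q\in S$ does. Complete it to a basis $T'\subseteq S$, and let $t=h_{q,T'}$.
Then $t$ solves the integer system $b_p\cdot t=2\cdot\mathbf 1_{p=q}$, $p\in T'$. This system has rank $D$ and kernel $\R\nu$.
So $t=\rho+\lambda\nu$ for a rational vector $\rho$ and a real number $\lambda$.

By extremality, the two responses of $q$ have the largest and the smallest score under $t$.
These scores differ by $1$, and the set of all scores is symmetric, so they are $1/2$ and $-1/2$. Hence $|t_k|=1$.
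As $\nu_k\neq0$, the number $\lambda$ is rational.
Then $t$ is a nonzero rational vector orthogonal to $\alpha$, which is a contradiction.

\emph{Step 3: two close hypotheses.}
Let $\eta=2/\sqrt N$. Define $t'$ by $t'_j=\eta$ for $j\ne k$, and $t'_k=-\eta\sum_{j\ne k}\alpha_j/\alpha_k$.
Then $\alpha\cdot t'=0$ and $\norm{t'}^2\le\eta^2(D+4D^2)\le B^2$.
The score difference between $(k,+)$ and $(k,-)$ is $0$ under the parameter $0$. Under $t'$ it is $t'_k$, with $|t'_k|\ge D/\sqrt N$.

By Step 2, $|s_q(t')|\le\eta$ for all $q\in S$.
The Kullback-Leibler divergence between the laws of one label under $0$ and under $t'$ is $\log\cosh(s_q(t')/2)\le\eta^2/8$.
By the chain rule, the divergence between the laws $P_0,P_1$ of the full transcripts is at most $1/2$, even for adaptive queries in $S$.
By Pinsker's inequality, their total variation distance is at most $1/2$.
For any estimate $X$ of the score difference,
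\[
\frac12\Big(\E_0X^2+\E_1(X-t'_k)^2\Big)\ge\frac12\cdot\frac{(t'_k)^2}2\int\min(dP_0,dP_1)\ge\frac{D^2}{8N}. \qedhere
\]
\end{proof}

\section{Proof of local full monotonicity for nonlinear models}
\label{app:nonlinear}

\begin{proof}[Proof of Theorem~\ref{th:nonlinear}]
Fix a closed ball around $\tru$ on which the scores are $C^2$, the bounds $|s_q|<B$ hold, and the gradients $\nabla s_q$ are nonzero and span $\R^D$.
Let $\cU$ be a concentric smaller ball of radius $r$.
The constants below depend only on the model, $B$ and the first ball. In particular, they do not depend on $\theta^\circ$, $r$, $\varepsilon\le1$ or $n$.

\emph{A uniform margin.}
Let $M$ be the matrix of~\eqref{eq:kw} at $\theta^\circ$.
That inequality implies $M\succeq\nabla s_q(\theta^\circ)\nabla s_q(\theta^\circ)^\top/D$ for every query.
By averaging over queries and by compactness, the eigenvalues of $M$ lie in a fixed compact interval of $(0,\infty)$.

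Let $q=(x,y,z)\in S$ and $y'\neq y$. By~\eqref{eq:kw}, $\norm{\nabla s_{y'z|x}}_{M^{-1}}\le\norm{\nabla s_q}_{M^{-1}}$ at $\theta^\circ$.
Since $\nabla s_q-\nabla s_{y'z|x}=\nabla s_{yy'|x}$, the computation~\eqref{eq:diameter} gives, at $\theta^\circ$,
\begin{equation}
\label{eq:margin}
\nabla s_{yy'|x}^\top M^{-1}\nabla s_q\ \ge\ \tfrac12\norm{\nabla s_{yy'|x}}^2_{M^{-1}}\ \ge\ \mu
\end{equation}
for a constant $\mu>0$. The same holds with $\nabla s_{z'z|x}$ in place of $\nabla s_{yy'|x}$, for every $z'\ne z$.

\emph{The Hessian.}
Allow nonnegative real counts, so that the $\varepsilon$-typical counts form a convex set.
Let $L=\Loss/n$ and $e_q(\theta)=\big(n_q^-\sigma(s_q(\theta))-n_q^+\sigma(-s_q(\theta))\big)/n$. Then
\[
\nabla L=\sum_{q\in S}e_q\nabla s_q,\qquad
\nabla^2L=\sum_{q\in S}\Big[\frac{n_q^++n_q^-}n\,\sigma'(s_q)\,\nabla s_q\nabla s_q^\top+e_q\nabla^2s_q\Big].
\]
For typical counts, $|e_q(\tru)|\le\varepsilon$. For $\theta\in\cU$, we thus have $e_q(\theta)=O(\varepsilon+r)$, and the coefficient of $\nabla s_q\nabla s_q^\top$ is $w_q+O(\varepsilon+r+1/n)$. Hence
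\[
\nabla L(\tru)=O(\varepsilon),\qquad \nabla^2L(\theta)=M+O(\varepsilon+r+1/n),\qquad \nabla s_p(\theta)=\nabla s_p(\theta^\circ)+O(r)
\]
for every $\theta\in\cU$ and every query $p$.

Choose $r$, $\varepsilon$ and $1/n_0$ small enough that three properties hold on $\cU$ for all typical counts.
First, $\nabla^2L\succeq M/2$.
Second, $\nabla s_p^\top(\nabla^2L)^{-1}\nabla s_p\le2D$ for every query $p$.
Third, the left side of~\eqref{eq:margin} and its analogue for $z'$ remain positive when the gradients are taken at $\theta$ and $M$ is replaced by $\nabla^2L(\theta)$.

By strong convexity, $L$ has a unique minimizer in $\cU$, at distance $O(\varepsilon)$ from $\tru$. Decreasing $\varepsilon$ with $r$ fixed makes it interior. Since $H=n\nabla^2L(\hat\theta)$, this proves (b).

\emph{Monotonicity.}
Suppose that the changes in (c) favor $y$ on $q=(x,y,z)$; the other case is symmetric.
Join the two datasets by a segment of typical counts. Along it, $n_q^+$ increases and $n_q^-$ does not increase, so $e_q(\theta)$ decreases for fixed $\theta$.
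By the implicit function theorem, the velocity of $\hat\theta$ is a positive multiple of $(\nabla^2L(\hat\theta))^{-1}\nabla s_q(\hat\theta)$.
By the third property, all the differences $s_{yy'|x}(\hat\theta)$ and $s_{z'z|x}(\hat\theta)$ increase along the segment. This proves (c).

\emph{Typicality.}
We have $n_q\le\kappa nw_q+1$ and $|S|\le D^2$, which bounds the number of comparisons.
For Bradley-Terry labels, the deviations of $n_q^+$ and $n_q^-$ from their means are opposite. By Hoeffding's inequality, they exceed $\varepsilon n/2$ in absolute value with probability at most $2\exp\big(-\varepsilon^2n^2/(2n_q)\big)$.
A union bound over $S$ gives (a), with $\gamma=\varepsilon^2/(2\kappa+2)$.
\end{proof}

\end{document}
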